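\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[A short proof of the limit theorem for the war of attrition]
{A short proof of the limit theorem for the $N$-player war of attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $N$-player \textit{War of Attrition} the contestants pay for the time
they wait, and the $k$'th one to leave receives a prize $V(k/N)$. J.~Haigh and
C.~Cannings introduced a dynamic model, in which new waiting times are drawn
after each departure, and a static model, in which they are drawn only once.
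P.~Helgesson and B.~Wennberg showed, for an increasing $\mathcal{C}^1$-function
$V$ with $V(0)=0$, that under symmetric equilibrium play both models have the
same time evolution as $N\to\infty$: the fraction of players who have left
follows $V^{-1}$ until it reaches one.

We give a short proof of this theorem by estimating the time needed for a given
fraction of the players to leave. The proof requires only that $V$ is continuous
and strictly increasing with $V(0)=0$, and it gives convergence in probability,
uniformly on the whole time axis.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Many contests between animals are settled by persistence rather than by force.
In 1974 J.~Maynard Smith \cite{Maynard} modelled such contests by the
\textit{War of Attrition}, a game in which two players wait, at a cost, until
one of them gives up a prize to the other. Its \textit{evolutionarily stable
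strategy}, or ESS, is an exponentially distributed waiting time; see
D.~T.~Bishop and C.~Cannings \cite{BishopCannings}. In 1989 J.~Haigh and
C.~Cannings \cite{HaighCannings} extended the game to $N$ players competing for
$N$ prizes. Following \cite{HW}, we call two of their extensions the
\textit{dynamic model} and the \textit{static model}.

In 2012 P.~Helgesson and B.~Wennberg \cite{HW} found that these two models share
the same limiting time evolution. Their theorem consists of Theorem~3.2 and
Corollary~3.3 of \cite{HW} for the dynamic model, and of Proposition~4.1 for the
static one.\footnote{All numbers refer to the arXiv version of \cite{HW}.} In
the dynamic model they diagonalize the generator of a birth process, assuming
its rates to be distinct, and then expand and invert the Laplace transform of a
truncated expectation. In the static model they pass to the limit in a nonlinear
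differential equation, using Bernstein approximation of $V'$ and a Gr\"onwall
estimate.

These steps become unnecessary if one asks \textit{when} a given fraction $x$ of
the players has left, instead of \textit{how many} have left at a given time. In
the dynamic model the answer is a sum of independent random variables. In the
static model it is an explicit integral. In both cases a one-line estimate shows
that it is close to $V(x)$, and a single lemma on monotone functions turns this
into the theorem. We obtain all three statements of \cite{HW} listed above, for
any continuous, strictly increasing $V$ with $V(0)=0$ and without a condition on
the rates. The other results of \cite{HW}, on non-exponential strategies and on
evolutionary stability in the static model, are neither used nor treated here.

The tools are classical. Lemma~\ref{inversion} combines the usual passage from
quantiles to distribution functions with P\'olya's argument for uniform
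convergence (cf.\ \cite[Lemmas 21.2 and 2.11]{Vaart}), and the limit
\eqref{bernstein} is S.~Bernstein's proof of the Weierstrass theorem
\cite{Bernstein}. The mean duration of the dynamic game is already computed in
\cite[Lemma~2.1]{HW}, and Chebyshev's inequality is applied to sums of round
lengths, for another purpose, in \cite[Theorem~3.6]{HW}. Describing an
equilibrium through the inverse of the expected prize is customary for all-pay
auctions, as in Y.~Barut and D.~Kovenock \cite{BarutKovenock}. Many-player
limits of other contests with ranked prizes have been studied by W.~Olszewski
and R.~Siegel \cite{OlszewskiSiegel} and by M.~Nutz and Y.~Zhang
\cite{NutzZhang}. Our contribution is the observation that these elementary
tools give the whole theorem.

\section{Preliminaries and an Inversion Lemma}

Throughout the text $V:[0,1]\to[0,\infty)$ is continuous and strictly
increasing, with $V(0)=0$. In the game with $N\geq 2$ players the prizes and
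their increments are
\begin{equation*}
    V_k:=V(k/N)\quad(1\leq k\leq N),\qquad
    d_k:=V_{k+1}-V_k>0\quad(1\leq k\leq N-1).
\end{equation*}
The $k$'th player to leave receives $V_k$, and every player pays one unit for
each unit of time spent in the game. The game stops at the $(N-1)$'th departure,
when the remaining player receives $V_N$.

The limit is easy to guess. In a very large population, leaving at time $t$,
when a fraction $x$ has already left, should pay about $V(x)-t$. In equilibrium
this should equal the payoff $V(0)=0$ of leaving at once. We therefore define
\begin{equation}
    q(t):=
    \begin{cases}
        V^{-1}(t), & 0\leq t\leq V(1),\\
        1, & t>V(1).
    \end{cases}
\end{equation}
The following lemma reduces convergence towards $q$ to a statement about one
level $x$ at a time.

\begin{lemma}\label{inversion}
Let $F_N:[0,\infty)\to[0,1]$ be non-decreasing, right-continuous and possibly
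random, and put $\tau_N(x):=\inf\{t\geq0: F_N(t)\geq x\}$. If
$\tau_N(x)\to V(x)$ in probability for every $x\in(0,1)$, then
\begin{equation*}
    \sup_{t\geq0}|F_N(t)-q(t)|\longrightarrow0\quad\text{in probability.}
\end{equation*}
\end{lemma}

\begin{proof}
Fix $n\geq2$. As $V$ is strictly increasing, the event
\begin{equation*}
    V\Bigl(\frac{i-1}{n}\Bigr)<\tau_N\Bigl(\frac in\Bigr)
    <V\Bigl(\frac{i+1}{n}\Bigr)\qquad\text{for all } i=1,\dots,n-1
\end{equation*}
has probability tending to one. Suppose that it occurs. Given $t\geq 0$, choose
$j\in\{0,\dots,n-1\}$ with $j/n\leq q(t)\leq(j+1)/n$. If $j\geq2$, then
$\tau_N((j-1)/n)<V(j/n)\leq t$. If $j\leq n-3$, then
$t\leq V((j+1)/n)<\tau_N((j+2)/n)$. Hence
\begin{equation*}
    \frac{j-1}{n}\leq F_N(t)\leq\frac{j+2}{n},
\end{equation*}
each of the two bounds being trivial for the values of $j$ not covered. Thus
$|F_N(t)-q(t)|\leq2/n$ for all $t$, and $n$ was arbitrary.
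\end{proof}

\section{The limit of the dynamic model}

The dynamic model is played in $N-1$ rounds. In round $k$ each of the $N-k+1$
remaining players draws a new waiting time, and the one with the shortest time
leaves. By \cite{HaighCannings} the ESS in this round is the exponential
distribution with mean $(N-k)d_k$; we use this fact only to specify how the game
is played. The lengths $T_1,\dots,T_{N-1}$ of the rounds are then independent
and exponentially distributed, with
\begin{equation*}
    \E[T_k]=\frac{N-k}{N-k+1}\,d_k .
\end{equation*}
The $k$'th departure takes place at $S_k:=T_1+\dots+T_k$, and the fraction of
the players who have left at time $t$ is
\begin{equation}
    X_N(t):=\frac1N\,\#\{1\leq k\leq N-1: S_k\leq t\}.
\end{equation}

\begin{theorem}\label{dynamic}
Let $V$ be continuous and strictly increasing with $V(0)=0$. Then, as
$N\to\infty$,
\begin{equation*}
    \sup_{t\geq0}|X_N(t)-q(t)|\longrightarrow0
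    \quad\text{and}\quad S_{N-1}\longrightarrow V(1)
    \quad\text{in probability.}
\end{equation*}
\end{theorem}

\begin{proof}
Since $d_1+\dots+d_k=V_{k+1}-V_1$, we have for $1\leq k\leq N-1$
\begin{equation}\label{mean}
    \frac{N-k}{N-k+1}\,(V_{k+1}-V_1)\leq\E[S_k]\leq V_{k+1}-V_1 .
\end{equation}
The variance of an exponential variable is the square of its mean, so
\begin{equation}\label{variance}
    \Var(S_k)\leq\sum_{j=1}^{N-1}d_j^2\leq V(1)\max_j d_j\longrightarrow0
\end{equation}
by the uniform continuity of $V$. Fix $x\in(0,1)$. For large $N$ the process
$X_N$ first reaches the level $x$ at the time $S_k$ with $k=\lceil xN\rceil$.
For this $k$ both sides of \eqref{mean} tend to $V(x)$, so
$S_{\lceil xN\rceil}\to V(x)$ in probability by \eqref{variance} and Chebyshev's
inequality. Lemma~\ref{inversion} now gives the first claim.

For the second, note that $\E[S_{\lceil xN\rceil}]\leq\E[S_{N-1}]\leq V(1)$.
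Letting $N\to\infty$ and then $x\to1$ shows that $\E[S_{N-1}]\to V(1)$, and
Chebyshev's inequality applies again.
\end{proof}

In \cite{HW} the result is expressed through moments and truncated expectations.
These are written there as sums of exponentials, by inserting formulas for the
probabilities $\PP\{X_N(t)=i/N\}$. We now read them off from
Theorem~\ref{dynamic}: part (i) below contains Corollary~3.3 of \cite{HW}, and
parts (ii)--(iv) are the three assertions of its Theorem~3.2.

\begin{corollary}\label{moments}
Under the assumptions of Theorem~\ref{dynamic} the following hold.
\begin{enumerate}[(i)]
    \item $\E[X_N(t)]\to q(t)$ and $\Var(X_N(t))\to0$, uniformly in $t\geq0$.
    \item $\displaystyle\lim_{\varepsilon\to0}\lim_{N\to\infty}
        \E\bigl[V(X_N(t));\,X_N(t)\leq1-\varepsilon\bigr]$ equals $t$ if
        $t<V(1)$, and $0$ if $t\geq V(1)$.
    \item $\displaystyle\lim_{\varepsilon\to0}\lim_{N\to\infty}\int_0^{V(1)}
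        \E\bigl[V(X_N(t));\,X_N(t)\geq1-\varepsilon\bigr]\,dt=0$.
    \item $\PP\{X_N(t)=(N-1)/N\}$ tends to $0$ if $t<V(1)$, and to $1$ if
        $t>V(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By boundedness $\E[\sup_t|X_N(t)-q(t)|^2]\to0$, which gives (i). Likewise
$\E[\varphi(X_N(t))]\to\varphi(q(t))$ for every bounded Borel function $\varphi$
that is continuous at $q(t)$. The choice
$\varphi=V\,\mathbb{I}_{[0,1-\varepsilon]}$ gives (ii), where we take
$\varepsilon<1-q(t)$ if $t<V(1)$. The choice
$\varphi=V\,\mathbb{I}_{[1-\varepsilon,1]}$ is allowed for all
$t\neq V(1-\varepsilon)$, so by bounded convergence the inner limit in (iii) is
$\int_{V(1-\varepsilon)}^{V(1)}t\,dt$, which vanishes as $\varepsilon\to0$.
Finally, the probability in (iv) is $\PP\{S_{N-1}\leq t\}$.
\end{proof}

The limit in (iv) is stated in \cite{HW} as a Heaviside function, whose value at
the jump is not specified. For completeness we show that if
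$V\in\mathcal{C}^1[0,1]$, as assumed there, the limit at $t=V(1)$ is $1/2$. In
this case $d_k=\mathcal{O}(1/N)$ uniformly in $k$, so
\begin{equation*}
    V(1)-\E[S_{N-1}]=V_1+\sum_{k=1}^{N-1}\frac{d_k}{N-k+1}
    =\mathcal{O}\Bigl(\frac{\log N}{N}\Bigr),
\end{equation*}
while $\sigma_N^2:=\Var(S_{N-1})\geq\E[S_{N-1}]^2/N$ by the Cauchy--Schwarz
inequality. The displayed difference is therefore $o(\sigma_N)$. Moreover
$\sum_k\E|T_k-\E[T_k]|^3=\mathcal{O}(\sigma_N^2/N)=o(\sigma_N^3)$, which is
Lyapunov's condition for the central limit theorem
\cite[Theorem~27.3]{Billingsley}. Hence $(S_{N-1}-V(1))/\sigma_N$ is
asymptotically standard normal, and $\PP\{S_{N-1}\leq V(1)\}\to1/2$.

\section{The limit of the static model}

In the static model each player draws one waiting time and keeps it. Suppose
that $N-1$ opponents draw independently from a continuous distribution function
$G$. A player who waits until $t$ outlasts a binomially distributed number of
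them, and pays the minimum of $t$ and their longest waiting time. The expected
payoff is therefore
\begin{equation}\label{payoff}
    B_N(G(t))-\int_0^t\bigl(1-G(s)^{N-1}\bigr)\,ds,
\end{equation}
where
\begin{equation*}
    B_N(x):=\sum_{r=0}^{N-1}V_{r+1}\binom{N-1}{r}x^r(1-x)^{N-1-r}.
\end{equation*}
The derivative of this polynomial is
\begin{equation*}
    B_N'(x)=(N-1)\sum_{r=0}^{N-2}d_{r+1}\binom{N-2}{r}x^r(1-x)^{N-2-r},
\end{equation*}
which is strictly positive on $[0,1]$. Requiring \eqref{payoff} to be
independent of $t$ gives the equilibrium equation of \cite{HaighCannings, HW}:
\begin{equation}\label{ode}
    G_N'=\frac{1-G_N^{N-1}}{B_N'(G_N)},\qquad G_N(0)=0.
\end{equation}
The next theorem contains Proposition~4.1 of \cite{HW}.

\begin{theorem}\label{static}
Let $V$ be continuous and strictly increasing with $V(0)=0$. Then \eqref{ode}
has a unique solution $G_N$ on $[0,\infty)$. It is a distribution function, and
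\begin{equation*}
    \sup_{t\geq0}|G_N(t)-q(t)|\longrightarrow0\quad\text{as }N\to\infty.
\end{equation*}
\end{theorem}

\begin{proof}
We separate the variables. The function
\begin{equation*}
    \tau_N(x):=\int_0^x\frac{B_N'(u)}{1-u^{N-1}}\,du,\qquad0\leq x<1,
\end{equation*}
has a positive derivative, and it tends to infinity as $x\to1$ because
$B_N'(1)>0$. Its inverse $G_N$ is thus a distribution function solving
\eqref{ode}. There is no other solution, since the right-hand side of
\eqref{ode} is a smooth function of $G_N$ in a neighbourhood of $[0,1]$.

Fix $x\in(0,1)$. The denominator in the integral lies between $1-x^{N-1}$ and
$1$, and $B_N(0)=V_1$, so
\begin{equation}\label{sandwich}
    B_N(x)-V_1\leq\tau_N(x)\leq\frac{B_N(x)-V_1}{1-x^{N-1}}.
\end{equation}
If $K_N$ is binomially distributed with parameters $N-1$ and $x$, then
$(K_N+1)/N\to x$ in probability by the law of large numbers, and hence
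\begin{equation}\label{bernstein}
    B_N(x)=\E\Bigl[V\Bigl(\frac{K_N+1}{N}\Bigr)\Bigr]\longrightarrow V(x).
\end{equation}
As $V_1\to0$ and $x^{N-1}\to0$, both sides of \eqref{sandwich} tend to $V(x)$.
Lemma~\ref{inversion} completes the proof.
\end{proof}

It remains to compare the two games as they are actually played. Let $N$ players
draw independently from $G_N$, and let $Y_N(t)$ be the fraction of them whose
waiting time is at most $t$. Apart from the winner, who contributes at most
$1/N$, these are the players who have left by time $t$.

\begin{corollary}
Let $V$ be continuous and strictly increasing with $V(0)=0$. Then
$\sup_{t\geq0}|Y_N(t)-q(t)|\to0$ in probability. Consequently, for any joint
realization of the dynamic and the static game,
\begin{equation*}
    \sup_{t\geq0}|X_N(t)-Y_N(t)|\longrightarrow0\quad\text{in probability.}
\end{equation*}
\end{corollary}

\begin{proof}
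Applying $G_N$ to the waiting times gives $N$ independent uniform variables, and
$Y_N(t)$ is their empirical distribution function evaluated at $G_N(t)$. By the
Glivenko--Cantelli theorem \cite[Theorem~20.6]{Billingsley},
$\sup_t|Y_N(t)-G_N(t)|\to0$ in probability. Now use Theorems~\ref{static} and
\ref{dynamic}.
\end{proof}

The estimates \eqref{mean} and \eqref{sandwich} also explain why the limits
agree. In each model the time needed to reach the level $x$ is obtained by
accumulating the increments of the prize with a weight, namely $(N-k)/(N-k+1)$
in the dynamic model and $1/(1-u^{N-1})$ in the static one. Both weights tend to
one as long as a positive fraction of the players remains in the game.

\end{document}
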